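# How Long Does a Factorized Recurrent Network Remember?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Block diagonal recurrent networks have been proposed as a way to obtain longer memory from a fixed number of parameters. We ask how much information a noisy tanh network with $P$ bounded weights can retain for $T$ steps, and answer up to constant factors. Write $L=\log T$. The best block diagonal network retains $\min(P/\sqrt L,\ P^{3/2}/L)$ nats, while the best network with unrestricted wiring retains $\min(P,\ P^3/L^2)$. Both laws hold until $L$ is of order $P^{3/2}$, after which every network forgets. Factorization therefore enlarges memory without lengthening it, and coupling the blocks along an expander squares the amount retained at long horizons. We also prove that leaky gates help: a GRU of width $k$ keeps order $k$ bits up to a horizon at which every ungated network of that width keeps $O(1)$.

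## Introduction

Belletti, Beutel, Jain and Chi [1] view a Recurrent Neural Network (RNN) as a faulty memory in which each new input perturbs what is stored. Their Proposition 1.4 considers

$$h_{t+1}=\tanh(Wh_t+b+x_t),\qquad x_t\ \text{i.i.d. }\mathcal N(0,\sigma^2I_n),\tag{1}$$

where we have taken the input matrix to be the identity. They argue that the mutual information between consecutive states is proportional to the width $n$. A matrix with $g$ equal diagonal blocks and $P$ weights has width $\sqrt{gP}$, so they recommend this factorization as a source of redundancy and longer memory.

That argument concerns one time step. We ask what remains after $T$ steps, and whether diagonal blocks are the right way to spend the weights. Define

$$M(T)=\sup I(h_0;h_T),\qquad L=\log T,$$

where the supremum is over laws of $h_0\in[-1,1]^n$, independent of the inputs. We require $|W_{ij}|\le1$, since without some bound a single unit can remember arbitrarily long. The biases in (1) are unrestricted.

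A network with budget $P$ is *dense* if $n^2\le P$. It is *factorized* if $W$ is block diagonal with widths $k_i$ satisfying $\sum k_i^2\le P$. It is *freely wired* if $W$ has at most $P$ nonzero entries. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $\sigma$ and may change from line to line. We prove that the largest possible $M(T)$ has the following order.

| Architecture | $1\le L\le P$ | $P\le L\le cP^{3/2}$ |
|---|---|---|
| Dense | $\sqrt P$, up to a factor $\log(1+P/L)$ | $P^{3/2}/L$ |
| Factorized | $P/\sqrt L$ | $P^{3/2}/L$ |
| Freely wired | $P$ | $P^3/L^2$ |

Table 1: Optimal memory at horizon $T=e^L$ with $P$ weights.

### Contributions and organization of the paper

1. **Limits at every horizon:** Section 1 bounds $M(T)$ through the singular values of $W$, deduces a sum rule, and gives a bound that holds at any width.
2. **Matching architectures:** Section 2 constructs networks that attain these limits.
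3. **The value of blocks and gates:** Section 3 proves Table 1, shows that the best block width is of order $\sqrt{\log T}$, and treats GRUs.

### Related work

Gaussian noise is known to make analog networks forget eventually [2, 3]. The closest quantitative bounds are those of Polyanskiy and Wu [4] for cascades of Gaussian channels with arbitrary relays. For a block of width $k$, their peak-power bound gives forgetting after $\exp(O(k^3))$ steps, and their average-power bound gives $O(k^4\log L/L)$. We obtain the sharp order $k^3/L$ for $k^2\le L\le ck^3$. Sum rules for the Fisher memory of linear networks appear in [5].

Reliable storage with noisy components goes back to von Neumann [6] and Taylor [7]. Chaudhuri and Fiete [8] embedded expander codes [9] in neural networks with exponentially many robust states. Our Lemma 2.1 is a variant of their construction. These works do not give a matching tradeoff between stored information, retention time and number of bounded weights. To our knowledge that tradeoff, Theorems 1.1 and 1.2, and the separation due to gates are new.

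## 1 LIMITS ON LONG RANGE MEMORY

### 1.1 Labeling states that are easily confused

We give the same label to states that the noise is likely to confuse within $T$ steps. The amount of information that survives is then essentially limited by the number of labels, even though the label may change over time.

Say that two laws *overlap by* $\omega$ if their total variation distance is at most $1-\omega$. We use two standard facts. First, if $U\to X\to Y$ is Markov and any two conditional laws of $Y$ given $X$ overlap by $\omega$, then $I(U;Y)\le(1-\omega)I(U;X)$ [4, Eqs. (16), (22)]. Second, by Le Cam's inequality $\int\min(p,q)\ge\frac12(\int\sqrt{pq})^2$, Gaussians with covariance $\sigma^2I$ and means at distance $d$ overlap by

$$\tfrac12\exp\left(-d^2/(4\sigma^2)\right).\tag{2}$$

**Lemma 1.1** *Contraction given a label: Let $U\to X\to(J,Y)$ be Markov, with $I(U;X)<\infty$ and $J$ taking at most $Q$ values. Suppose that for each $j$, any two of the laws of $Y$ given $(X=x,J=j)$ overlap by $\omega$. Then*

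$$I(U;Y)\le(1-\omega)I(U;X)+\omega\log Q.$$

**Proof 1.1** Apply the first fact conditionally on $J$:

$$I(U;Y)\le I(U;J)+I(U;Y|J)\le I(U;J)+(1-\omega)I(U;X|J).$$

The Markov property gives $I(U;X|J)=I(U;X)-I(U;J)$, and $I(U;J)\le\log Q$. ■

**Lemma 1.2** *Counting labels: Let $V$ have $p$ columns and singular values $\lambda_i$, and put $\rho_i=p\lambda_i^2/\varepsilon^2$. Then $[-1,1]^p$ has a partition into $Q$ Borel parts, on each of which $\|V(h-h')\|^2\le8\varepsilon^2$, with*

$$\log Q\le\sum_{\rho_i>1}\tfrac12\log(9\rho_i).$$

**Proof 1.2** The image of the cube lies in an ellipsoid with semi-axes $\varepsilon\sqrt{\rho_i}$. Let $E$ be its projection on the axes longer than $\varepsilon$, and take a maximal $\varepsilon$-separated subset of $E$. The open balls of radius $\varepsilon/2$ around its points are disjoint and lie in $\frac32E$. Comparing volumes, there are at most $\prod_{\rho_i>1}3\sqrt{\rho_i}$ points.

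Label $h$ by a point nearest to the projection of $Vh$. Two images with the same label differ by at most $2\varepsilon$ along the long axes and by at most $2\varepsilon$ along the others. ■

### 1.2 A spectral bound and a sum rule

**Theorem 1.1** *Memory at horizon $T$: Let $\lambda_i$ be the singular values of $W$. For $T\ge2$, put $\rho_i=4n\lambda_i^2/(\sigma^2L)$. Then*

$$M(T)\le\sum_{\rho_i>1}\tfrac12\log(9\rho_i)+Le^{-\sqrt T/4}.\tag{3}$$

*Consequently,*

$$\sum_{T\ge2}\frac{M(T)}T\le\frac{7n\|W\|_F^2}{\sigma^2}+C.\tag{4}$$

**Proof 1.3** Apply Lemma 1.2 to $W$ with $\varepsilon^2=\sigma^2L/4$. States with the same label produce Gaussian means at squared distance at most $2\sigma^2L$. By (2), their next-step laws overlap by $\omega=1/(2\sqrt T)$. The Kullback–Leibler divergence between these laws is at most $L$.

Write $I_t=I(h_0;h_t)$. Conditioning on the label of $h_0$ gives $I_1\le\log Q+L$. Lemma 1.1, with $J$ the label of $h_t$, gives

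$$I_{t+1}-\log Q\le(1-\omega)(I_t-\log Q).$$

Since $(T-1)\omega\ge\sqrt T/4$, this proves (3).

For (4), set $a_i=4n\lambda_i^2/\sigma^2$. The $i$-th term in (3) is nonincreasing in $T$, so it contributes at most

$$\int_0^{a_i}\tfrac12\log(9a_i/L)\,dL<1.6\,a_i.$$

The remainder in (3) contributes an absolute constant. ■

For $\rho\ge1$ we have $\frac12\log(9\rho)\le2\log(1+\rho)$. A block of width $k$ has $\|W\|_F^2\le k^2$. By concavity, it satisfies

$$M(T)\le Ck\log(1+k^2/L)\qquad(T\ge3).\tag{5}$$

The remainder in (3) has been absorbed here, being at most $C/L$.

### 1.3 Networks of arbitrary width

The bound (3) weakens for wide, sparse networks. In such networks, however, most units have few inputs, and the noise can overwrite all of those units at once. We exploit this by taking two steps at a time.

**Theorem 1.2** *Limit for every wiring: If $W$ has at most $P\ge1$ nonzero entries, then $M(T)\le P/\sigma$ for all $T\ge1$. For $T\ge3$,*

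$$M(T)\le\frac{64P^3}{\sigma^4L^2}+\frac P\sigma e^{-\sqrt T/16}.$$

*The first term can be dropped when $\sigma^4L^2\ge32P^3$.*

**Proof 1.4** Let $d_i$ be the number of nonzero entries in row $i$. The capacity bound for Gaussian channels and the inequality $\log(1+y^2)\le y$ give

$$I_T\le I_1\le\sum_i\tfrac12\log(1+d_i^2/\sigma^2)\le P/\sigma.$$

Call unit $i$ *light* if $d_i\le\sigma^2L/(4P)$, and *heavy* otherwise. There are $p\le4P^2/(\sigma^2L)$ heavy units. Apply Lemma 1.2, with $\varepsilon^2=\sigma^2L/8$, to the columns of $W$ indexed by heavy units. Then

$$\sum_i\rho_i\le\frac{pP}{\varepsilon^2}\le\frac{32P^3}{\sigma^4L^2}.$$

Thus $\log Q\le2\sum_i\rho_i$, and $Q=1$ if this sum is at most one.

Take $X=h_t$ and $Y=h_{t+2}$, and let $J$ be the label of the heavy part of $h_{t+1}$. Given $X$, the light and heavy parts of $h_{t+1}$ are independent. Conditioning on $J$ therefore leaves the law of the light part unchanged.

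For two values of $X$, the means of the light pre-activations are at squared distance at most $4\sum_{\rm light}d_i^2\le\sigma^2L$. By (2), the light parts can be coupled to agree with probability at least $\frac12T^{-1/4}$. When they agree and the labels are equal, the two vectors $Wh_{t+1}$ are at squared distance at most $\sigma^2L$. The states at time $t+2$ can then be coupled with probability at least $\frac12T^{-1/4}$.

Lemma 1.1 thus applies with $\omega=1/(4\sqrt T)$. Starting from $I_1\le P/\sigma$, iterate it $\lfloor(T-1)/2\rfloor\ge T/4$ times, and use data processing for any remaining step. ■

## 2 REDUNDANT RECURRENT ARCHITECTURES

### 2.1 Modeling challenges

Reversing a pre-activation of size $K$ requires a noise event of probability $\exp(-\Theta(K^2))$. To match Section 1, most pre-activations must be large for every stored message, and a constant fraction of them must be reversed before the message is lost. An error-correcting code supplies the second property. Replication and a random change of coordinates supply the first.

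### 2.2 A decoder made of threshold units

We use the expander codes of [9] and, as in [8], one detector for each local codeword. Units are grouped into *cells*. For a sign vector $z$, a vector $s$ with entries in $[-1,1]$ is *$z$-correct outside* a set of cells $\Lambda$ if $|s_i-z_i|\le1/A$ for every unit outside those cells. Here $A$ is the constant in the next lemma.

**Lemma 2.1** *Sparse decoder: There are absolute constants $A,\delta,N_0$ such that, for each $N\ge N_0$, the following exist:*

- *$n_0\le AN$ units, partitioned into $2N$ cells, and an additive weight $\mu$ giving each cell weight $1$ or $4$;*
- *a matrix $S\in\{0,\pm1\}^{n_0\times n_0}$ with at most $A$ nonzero entries per row and column, and a vector $\beta$ with $\|\beta\|_\infty\le A$;*
- *$2^N$ codewords $z\in\{\pm1\}^{n_0}$ and a monotone map $\Gamma$ on sets of cells.*

*They have three properties.*

*(a) If $\mu(\Lambda)\le\delta N$, then $\mu(\Gamma(\Lambda))\le\mu(\Lambda)/4$.*

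*(b) If $s$ is $z$-correct outside $\Lambda$, then $z_i(Ss+\beta)_i\ge1$ for every unit outside $\Gamma(\Lambda)$.*

*(c) Distinct codewords differ in more than $2\delta N$ cells.*

**Proof 2.1** Put $\gamma=1/25$ and $\delta=\gamma/8$. Fix a large even $\Delta$ and put $A=2^\Delta$. The Gilbert–Varshamov bound gives a binary linear code $\mathcal C$ of length $\Delta$, dimension at least $3\Delta/4$ and distance at least $\gamma\Delta$. We write its words with signs.

For all large $N$ there is a $\Delta$-regular graph on $N$ vertices whose nontrivial eigenvalues are at most $2\sqrt\Delta$ in absolute value [10]. For a vertex set $X$, let $\Phi(X)$ be the set of vertices with at least $\gamma\Delta/4$ neighbors in $X$. The spectral bound gives

$$\sum_v\big(\deg_X(v)-\Delta|X|/N\big)^2\le4\Delta|X|.$$

If $|X|\le\delta N$, each vertex of $\Phi(X)$ contributes at least $(\gamma\Delta/8)^2$. For large $\Delta$ this yields

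$$|\Phi(X)|\le|X|/16\qquad\text{whenever }|X|\le\delta N.\tag{6}$$

Consider the signings of the edges whose restriction at each vertex lies in $\mathcal C$. They form a linear code of dimension at least $N\Delta/2-N\Delta/4\ge N$.

Each vertex $v$ has two cells. Its *message cell*, of weight 1, has a unit $v\to u$ for each neighbor $u$. Its *detector cell*, of weight 4, has a unit $(v,a)$ for each $a\in\mathcal C$. A signing defines a codeword: message units carry their edge signs, and $(v,a)$ equals $+1$ exactly when $a$ is the local word at $v$. Set

$$(Ss+\beta)_{(v,a)}=\sum_{u\sim v}a_us_{u\to v}-(1-\gamma)\Delta,\qquad (Ss+\beta)_{v\to u}=\sum_{a\in\mathcal C}a_u(1+s_{(v,a)}).$$

If $\Lambda$ consists of the message cells at $X$ and the detector cells at $Z$, let $\Gamma(\Lambda)$ consist of the message cells at $Z$ and the detector cells at $\Phi(X)$. Property (a) follows from (6).

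At a codeword, a detector has signed margin at least $\gamma\Delta$. Outside $\Gamma(\Lambda)$, errors change its input by at most $\gamma\Delta/2+1$. A message unit has margin 2, and outside $\Gamma(\Lambda)$ errors change its input by at most $|\mathcal C|/A\le1$. This proves (b).

Finally, let $X$ be the set of vertices at which two signings have different local words. Then $\emptyset\ne X\subseteq\Phi(X)$, so $|X|>\delta N$ by (6). Both cells at each such vertex differ, which proves (c). ■

By (c), a vector that is $z$-correct outside a set of weight at most $\delta N$ determines $z$.

### 2.3 Spreading the state

We will pass the state through a sign matrix and store the result in threshold units. The following standard property, the uncertainty principle for frames of [11], ensures that a bounded range of thresholds suffices.

**Lemma 2.2** *Spreading matrix: For each $\varepsilon\in(0,1)$ there are integers $\kappa,B\ge1$ with the following property. For each $D\ge1$, with $m=\kappa D$, there is $G\in\{\pm1\}^{m\times D}$ such that $\|G^TG/m-I\|\le\varepsilon$ and, for all $s\in[-1,1]^D$,*

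$$v=Gs/\sqrt D\quad\text{satisfies}\quad\sum_{|v_j|>B\varepsilon}v_j^2\le\varepsilon^2m.$$

**Proof 2.2** Choose independent uniform signs. With probability at least $1-2e^{-t^2}$, the singular values of an $\ell\times D$ sign matrix lie within $C(\sqrt D+t)$ of $\sqrt\ell$ [12, Theorem 4.6.1].

Apply this to $G$ with $t=2$, and to each submatrix of $\lfloor\alpha m\rfloor$ rows with $t^2=\alpha m\log(e/\alpha)+4$. By a union bound, all these estimates hold with positive probability. For small $\alpha$ and then large $\kappa$, they give the first assertion and bound the squared norm of each submatrix by $\varepsilon^2m$.

Since $\|v\|^2\le2m$, at most $\alpha m$ coordinates exceed $B\varepsilon$ in absolute value once $B$ is large. The submatrix bound gives the second assertion. ■

### 2.4 Specification of the architecture

**Theorem 2.1** *Long-lived storage: There is $R_0$, depending on $\sigma$, with the following property. For all integers $N\ge N_0$, $1\le D\le N$ and $R\ge R_0$, some network (1) has at most $CNR$ units, at most $CNDR^2$ nonzero weights, and $2^N$ initial states, each of which can be recovered from $h_T$ with probability at least*

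$$1-T\exp(-cNDR^3).$$

**Proof 2.3** Fix $\varepsilon\le1/A$ with $324A^3\varepsilon^2\le\delta/16$, and take $\kappa,B,G$ from Lemma 2.2. We will choose a small constant $\eta$ and then a large $R_0$.

*Construction.* Split the $n_0$ decoder coordinates into groups of $D$, padding the last with zeros. Let $\mathbf G$ apply $G$ to each group. It has at most $2\kappa AN$ rows. Put $\tau_l=(l+\frac12)\varepsilon$ for $-B\le l<B$.

The network has a bundle of $R$ units for each decoder coordinate $i$, and another for each pair $(j,l)$ with $j$ a row of $\mathbf G$. Denote the bundle averages by $s_i$ and $y_{j,l}$. Define

$$K=R\sqrt D,\qquad v=\frac{\mathbf Gs}{\sqrt D},\qquad q_j=\frac\varepsilon2\sum_ly_{j,l},\qquad \hat s=\frac{\sqrt D}m\mathbf G^Tq.$$

Before noise is added, each unit of bundle $(j,l)$ receives $K(v_j-\tau_l)$, and each unit of bundle $i$ receives $K(S\hat s+\beta)_i$.

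The weights of the first kind are $0$ or $\pm1$. Those of the second kind equal $\varepsilon(S\mathbf G^T)_{ij}/(2\kappa)$, which lies in $[-1,1]$. There are $O(NR)$ units, each with $O(DR)$ incoming weights.

*Typical steps.* A unit is *hit* if its noise exceeds $\varepsilon K/4$ in absolute value. A step is *typical* if at most $\eta NR$ units are hit. For large $R_0$, a step is atypical with probability at most

$$2^{CNR}\left(2e^{-\varepsilon^2K^2/(32\sigma^2)}\right)^{\eta NR}\le e^{-cNDR^3}.$$

We also take $R_0$ large enough that $1-\tanh(\varepsilon K/4)\le\eta$.

We claim that if $s$ is $z$-correct outside a set $\Lambda$ with $\mu(\Lambda)\le\delta N$, then after two typical steps the same holds with a new set $\Lambda$.

*First step.* Use primes for values after one step. Put $y^*_{j,l}=\operatorname{sign}(v_j-\tau_l)$ if $|v_j-\tau_l|\ge\varepsilon/2$, and $y^*_{j,l}=y'_{j,l}$ otherwise. The second case occurs for at most one $l$ per $j$. The corresponding vector $q^*$ therefore satisfies

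$$|q_j^*-v_j|\le2\varepsilon+|v_j|\mathbf 1\{|v_j|>B\varepsilon\}.$$

Lemma 2.2 gives $\|q^*-v\|\le3\varepsilon\sqrt{2\kappa AN}$.

In the first case, each unit that is not hit lies within $\eta$ of its target sign. Hence $\|y'-y^*\|_1\le(2+4B\kappa A)\eta N$. The entries are bounded, so for small $\eta$ we get $\|q'-q^*\|\le\varepsilon\sqrt N$. Since $\|(\sqrt D/m)\mathbf G^T\|\le\sqrt{2/\kappa}$,

$$\|\hat s'-s\|\le\varepsilon\sqrt{AN}+\sqrt{2/\kappa}\,\|q'-v\|\le9\varepsilon\sqrt{AN}.\tag{7}$$

This estimate holds for every $s$ in the cube, including its erroneous coordinates. Spreading thus adds a small error but does not amplify existing ones.

*Second step.* As $\|S\|\le A$, (7) shows that at most $324A^3\varepsilon^2N\le\delta N/16$ coordinates satisfy $|(S(\hat s'-s))_i|>\frac12$. For small $\eta$, at most $4A\eta N\le\delta N/16$ decoder bundles have more than a fraction $1/(4A)$ of their units hit. Let $F$ be the set of cells containing a coordinate of either type. Then $\mu(F)\le\delta N/2$.

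Outside $\Gamma(\Lambda)\cup F$, property (b) gives a signed margin of at least $K/2$ before noise. The new bundle average is within $\eta+1/(2A)\le1/A$ of $z_i$. By (a), $\mu(\Gamma(\Lambda)\cup F)\le\delta N$. This proves the claim.

*Initialization.* Start from $s=z$ and $y_{j,l}=\operatorname{sign}(v_j-\tau_l)$. The initial $\hat s$ already satisfies (7), so the second-step argument covers time 1. The claim then covers all later times as long as the steps are typical. Property (c) and a union bound finish the proof. ■

By Fano's inequality, after enlarging $N_0$ if needed, these networks satisfy

$$M(T)\ge cN\qquad\text{whenever }1\le L\le cNDR^3.\tag{8}$$

## 3 COMPARISON AT EQUAL PARAMETER COUNT

### 3.1 Dense, factorized and freely wired networks

**Theorem 3.1** *Optimal memory: There are $c_0,C_0>0$ such that, for $P\ge C_0$ and $1\le L\le c_0P^{3/2}$, the supremum of $M(T)$ over each class has the order given in Table 1. If $L\ge C_0P^{3/2}$, every network with budget $P$ has $M(T)\le1/T$.*

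**Proof 3.1** Theorem 1.2 gives the last assertion and the upper bound for free wiring. Inequality (5) gives the upper bound for dense networks.

Different blocks are independent channels, so their values of $M(T)$ add. By (5) and $\log(1+y^2)\le\min(y,y^2)$, a factorized network satisfies

$$M(T)\le C\min\Big(\sum_i\frac{k_i^2}{\sqrt L},\ \sum_i\frac{k_i^3}L\Big)\le C\min\Big(\frac P{\sqrt L},\ \frac{P^{3/2}}L\Big).$$

For the lower bounds, first consider one block of width $k$. In Theorem 2.1 take

$$D=N=\lfloor c_1\min(k,k^3/L)\rfloor,\qquad R=\lfloor k/(CN)\rfloor,$$

and leave unused units idle. For small $c_1$ we have $R\ge R_0$, and $NDR^3\asymp k^3/N$ is large enough for (8). Also $N\ge N_0$ if $k$ is large and $L/k^3$ is small. Thus some block satisfies

$$M(T)\ge c\min(k,k^3/L)\qquad(k\ge k_0,\ 1\le L\le ck^3).\tag{9}$$

Taking $k=\lfloor\sqrt P\rfloor$ gives the dense lower bounds, and the factorized one for $L\ge P$. For $L\le P$, use $\lfloor P/k^2\rfloor$ blocks of width

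$$k=\min\big(\lfloor\sqrt P\rfloor,\ \max(k_0,\lceil\sqrt L\rceil)\big).$$

Here $L\le4k^2$, so (9) applies if $k_0$ is large, and the total is at least $cP/k\ge cP/\sqrt L$.

For free wiring take

$$D=1,\qquad R=\max(R_0,\lceil C_1L/P\rceil),\qquad N=\lfloor P/(CR^2)\rfloor.$$

Then $NR^3\asymp PR$, so (8) applies for large $C_1$. For small $c_0$ and large $C_0$, we have $N\ge N_0$ and $N\asymp\min(P,P^3/L^2)$. ■

Two design rules follow. First, for equal blocks (5) bounds the total memory by $C(P/\sqrt L)\log(1+y^2)/y$, where $y=k/\sqrt L$. When $L\le P$, the factorized optimum is therefore attained only at block widths $k\asymp\sqrt{\log T}$.

Second, the optimal freely wired network is itself block sparse. It consists of $R\times R$ blocks, boundedly many in each block row. Isolated blocks of this width each forget once $L\ge CR^3$. Coupled along the expander, they retain the message until $L\asymp NR^3$, using only a constant factor more weights.

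**Proposition 3.1** *Total memory: Over networks with $g$ blocks of width $k\ge k_0$, where $P=gk^2$,*

$$\sup\sum_{T\ge2}\frac{M(T)}T\asymp\frac{P^{3/2}}{\sqrt g}.$$

*Over freely wired networks with budget $P\ge C_0$, the supremum is of order $P^2$.*

**Proof 3.2** For the upper bounds, apply (4) to each block, or sum Theorem 1.2 using $\int_0^\infty\min(P,P^3/L^2)\,dL=2P^2$. For the lower bounds, note that $M$ is nonincreasing. Use (9) at $T=\lfloor e^{k^2}\rfloor$ and Theorem 3.1 at $T=\lfloor e^P\rfloor$, respectively. ■

Factorization thus multiplies the width by $\sqrt g$ and divides this total by $\sqrt g$.

### 3.2 Gated blocks

We use the GRU of [13], in which the read gate multiplies the state:

$$r_t=\operatorname{sig}(W^rh_t+b^r+x_t^r),\qquad u_t=\operatorname{sig}(W^uh_t+b^u+x_t^u),$$

$$h_{t+1}=(1-u_t)\odot h_t+u_t\odot\tanh\big(W(r_t\odot h_t)+b+x_t\big).$$

Here $\operatorname{sig}$ is the logistic function and the three noises are independent $\mathcal N(0,\sigma^2I)$. All weights and biases lie in $[-1,1]$, so a gate cannot be closed by a large bias.

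**Theorem 3.2** *Memory of a GRU: For all large $k$, some GRU of width $k$ has $M(T)\ge ck$ for all $L\le ck^3$. Every GRU of width $k$ has $M(T)\le1/T$ for $L\ge Ck^3$.*

**Proof 3.3** *Upper bound.* Given $h_t$ and $r_t$, the update and candidate pre-activations are independent Gaussians with means in $[-k-1,k+1]$. Each update gate lies in $[\operatorname{sig}(1),\operatorname{sig}(2)]$ with probability at least $e^{-Ck^2}$. For such $u$, the map $y\mapsto(1-u)h+u\tanh y$ has slope at most one, and its image of $[-1,1]$ contains $[-\frac14,\frac14]$. Hence every transition density is at least $e^{-Ck^3}$ on $[-\frac14,\frac14]^k$.

Given $h_0,r_0,u_0$, each coordinate of $h_1$ has average differential entropy

$$\tfrac12\log(2\pi e\sigma^2)+E\log u+E\log\operatorname{sech}^2y\ge-Ck.$$

Since $h_1$ has entropy at most $k\log2$, we get $I_1\le Ck^2$. Lemma 1.1 with $Q=1$ gives $M(T)\le Ck^2\exp(-(T-1)e^{-Ck^3})$, which proves the upper bound.

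*Construction.* Set all biases to zero and put $\varepsilon=1/(12A)$. Choose a constant integer $R$ such that

$$\zeta=1-\tanh(R/2-|x|),\qquad x\sim\mathcal N(0,\sigma^2),$$

has mean at most $\varepsilon/2$. Use a *pool* of $p=\lfloor k/2\rfloor$ units, initially $+1$, and let $\Sigma_t$ be the sum of their states. Take $N=\lfloor p/(AR)\rfloor$ in Lemma 2.1. Use $R$ *memory units* for each decoder coordinate, initialized at a codeword $z$. Remaining units are idle.

All read gates, and the update gates of the pool, receive $\Sigma_t$ before noise. The update gates of memory units receive $-\Sigma_t$. Let $\tilde\pi$ be the average of $r_t\odot h_t$ over the pool, and let $\tilde s$ be its vector of averages over the memory bundles. Pool candidates receive $p\tilde\pi$. Candidates in bundle $i$ receive $R(S\tilde s+\beta\tilde\pi)_i$. For large $k$ all weights lie in $[-1,1]$.

*The pool stays on.* Call a step typical if at most $\varepsilon p$ pool units have one of their three noises above $p/4$ in absolute value. A step is atypical with probability at most $e^{-ck^3}$.

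Suppose all but $\varepsilon p$ pool states are at least $1-\varepsilon$. Then $3p/4\le\Sigma_t\le p$. In a typical step, all but $2\varepsilon p$ products $r_ih_i$ in the pool are at least $1-2\varepsilon$, so

$$\tilde\pi\ge1-6\varepsilon=1-1/(2A).\tag{10}$$

Every pool unit with small noises then has a new state of at least $1-\varepsilon$. These bounds therefore persist through typical steps. The pool is autonomous, so we may condition on its noises being typical without affecting the other noises.

*Faults are rare.* Divide time into epochs of $\lceil e^{3p}\rceil$ steps. For each memory unit, start $Y=0$ at the beginning of an epoch and set

$$Y_{t+1}=(1-u_t)Y_t+u_t\zeta_t,$$

where $\zeta_t$ is computed from that unit's candidate noise. Call the unit *faulty* if, during the epoch, one of its gate noises exceeds $p/4$ in absolute value or $Y_t>\varepsilon$. Given the pool, faults of different units are independent.

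When the gate noises are small, $r_t\ge1-\varepsilon$ and $e^{-2p}\le u_t\le e^{-p/2}$. Given those noises, $Y_t$ is a weighted sum of independent variables in $[0,2]$. Its weights total at most one and are each at most $e^{-p/2}$. Hoeffding's inequality gives

$$\Pr(Y_t>\varepsilon)\le\exp(-\varepsilon^2e^{p/2}/8).$$

A union bound over the epoch shows that a unit is faulty with probability at most $e^{-ck^2}$. The set $F$ of cells containing a faulty unit thus has $\mu(F)\le\delta N/4$, except with probability at most $2^ke^{-ck^2\delta N/16}\le e^{-c'k^3}$.

*Errors are repaired.* A memory unit of bundle $i$ has error $d_t=1-z_ih_t\in[0,2]$. If its candidate has had signed margin at least $R/2$, before noise, since the start $t_0$ of the epoch, then

$$d_t\le d_{t_0}\prod_{t_0\le t'<t}(1-u_{t'})+Y_t.\tag{11}$$

Suppose $d_{t_0}\le2\varepsilon$ outside a set of cells $\Lambda_0$ with $\mu(\Lambda_0)\le\delta N/2$. Iterate $\Lambda\mapsto\Lambda_0\cup F\cup\Gamma(\Lambda)$ from the empty set. By monotonicity and (a), the limit $\Lambda$ contains $\Lambda_0\cup F\cup\Gamma(\Lambda)$ and has $\mu(\Lambda)\le\delta N$.

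We show by induction that $d_t\le3\varepsilon$ outside $\Lambda$ throughout the epoch. While this holds, $\tilde s$ is within $4\varepsilon\le1/A$ of $z$ outside $\Lambda$. Property (b) and (10) then give margin $R/2$ outside $\Gamma(\Lambda)$, and (11) continues the induction.

At the end of the epoch, the product in (11) is at most $\varepsilon/2$ for every unit outside $F$. So the errors are at most $2\varepsilon$ outside $F\cup\Gamma(\Lambda)$, which has weight at most $\delta N/2$. The hypothesis is restored for the next epoch.

By (c), $h_T$ determines $z$ except with probability at most $2(T+\lceil e^{3p}\rceil)e^{-ck^3}$. Fano's inequality and $N\asymp k$ finish the proof. ■

At $L\asymp k^3$, (5) limits every ungated block of width $k$ to $O(1)$ nats, whereas a GRU keeps at least $ck$. A factorized GRU with $g$ large equal blocks and $P=3gk^2$ weights can keep $c\sqrt{gP}$ nats until $L=c(P/g)^{3/2}$. It keeps at most $g/T$ once $L\ge C(P/g)^{3/2}$.

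## Conclusion

At a fixed number of bounded weights, factorization increases how much a noisy RNN can hold at moderate horizons and shortens the longest horizon it can reach. Redundancy becomes optimal when the blocks correct one another, which costs a constant factor in weights. Gates allow a block to keep a linear number of bits up to its cutoff.

These results concern what a network can store once its state is set, and do not show that training finds such weights. The constants in the constructions are large. The dense entry of Table 1 retains a logarithmic gap for $L\ll P$, and the optimal law for freely wired GRUs remains open.
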